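# Sharper Work-Competitive Ratios and Deterministic Schedules for Cooperative Computing on $k$-partite Task Graphs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Suppose that $p$ processors must carry out $t$ tasks over a network that repeatedly breaks apart and reconnects. The tasks have unit size and may safely be repeated. At any moment the processors are divided into groups. The members of a group pool their results, but different groups cannot communicate and may duplicate each other's effort. The cost of a computation is its *work*, the total number of task executions.

An adversary decides how the groups change and how many tasks each group may execute before the next change. The algorithm decides which tasks these are. A group continues until its quota runs out or it knows every result. The tasks form $k$ levels, and a group may start a level only when it knows all the results of the previous one.

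Disconnection makes some duplication unavoidable, so an algorithm is compared with an offline schedule that knows the adversary's choices. We study how the best competitive ratio depends on the levels and on the fragmentation of the network, and whether randomness is needed to attain it.

## 2 Our Results

Georgiou, Russell and Shvartsman [1] measured fragmentation by the *computation width* $w$. For independent tasks they proved that Random Select is $(1+w/e)$-competitive and that this is optimal.

Kari, Russell and Shashidhar [2] extended that algorithm to $k$ levels under the name Modified-RS. Let $\alpha_i$ be the fraction of tasks in level $i$, and call $\alpha=(\alpha_1,\dots,\alpha_k)$ the *profile*. Up to lower-order terms, their ratio is $1+w\lambda(\alpha)$, where
$$\lambda(\alpha)=1-\alpha_1+\rho_k,\qquad \rho_1=\alpha_1/e,\qquad \rho_{i+1}=\rho_i\,e^{-\alpha_{i+1}/\rho_i}.$$
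The $k$-level formula printed in [2] appears to contain misprints, since at $k=1$ it falls below the lower bound of [1]. We use the form above, which agrees with the one- and two-level statements of [2]. Both forms are at least $1+w(1-\alpha_1)$, so both come arbitrarily close to $1+w$. We have not been able to consult the journal version [3].

The bound is described as tight in [2], but the lower-bound argument there fixes the profile and lets $w\to\infty$. We improve the bound at every finite width, for every profile with at least two levels.

**A smaller ratio for every profile.** For fixed $\alpha$ and $w$, Modified-RS is $(1+w\Lambda_w(\alpha)+o(1))$-competitive as $t\to\infty$ (Theorem 3). Here $\Lambda_w$ is given by an explicit recursion, and $\Lambda_w(\alpha)<\lambda(\alpha)$ whenever $k\ge2$. For a fixed profile and sufficiently many processors, the new ratio is optimal up to an additive $O(1/w)$ (Theorem 1(b)).

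The gain can be large. For each $w$ there are three-level profiles on which our bound is below $1+0.684w$, while the earlier bound is arbitrarily close to $1+w$. For $k$ equal levels and large $w$, the optimal ratio with sufficiently many processors and tasks is
$$1+w-\frac{w}{\log^* w+O(1)}+O\!\left(\frac wk\right),$$
whereas the earlier bound exceeds $1+w-w/k$ (Theorem 1(c) and Corollary 1).

**The exact worst-case ratio.** Put
$$\theta_k(1)=\frac1e,\qquad \theta_k(w)=\frac{w^{k-1}}{e+\sum_{i=1}^{k-1}w^i}\quad(w\ge2).$$
Modified-RS is $(1+w\theta_k(w))$-competitive for all level sizes and all $p$, with no error term (Theorem 2). For every $k$ and $w$, no algorithm has a smaller ratio valid for all level sizes and all $p$ (Theorem 1(a)). For $w\ge2$ this ratio is less than $w$.

**Deterministic schedules.** For fixed $k$ and $w$, a deterministic algorithm attains $1+w\theta_k(w)+o(1)$ when $p$ is asymptotically smaller than every level. For a fixed profile it attains $1+w\Lambda_w(\alpha)+o(1)$ when $p^3\log t=o(t)$ (Theorem 4). In particular, independent tasks admit the deterministic ratio $1+w/e+o(1)$ when $p=o(t)$. To our recollection, derandomization was posed as an open question in [1]. Our algorithm uses task orderings whose existence is proved probabilistically.

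Several ingredients come from earlier work. Our lower bounds build on the merge-and-split patterns of [1, 2], and Lemma 3 refines the degree-counting argument of [1]. Giving each processor a fixed ordering of the tasks is an established technique [4, 5].

## 3 Model and Definitions

**Definition 1.** A *$k$-level task graph* has levels of sizes $n_1,\dots,n_k\ge1$ with sum $t$. Every task in level $i+1$ depends on every task in level $i$. We write $\alpha_i=n_i/t$, $\beta_0=0$ and $\beta_i=\alpha_1+\dots+\alpha_i$.

**Definition 2** ([1, 2]). A *computation pattern* is a finite directed acyclic graph $C$ in which each vertex has a nonempty group of processors and a quota in $\{0,\dots,t\}$. The groups at the sources partition $[p]$. Each edge carries a nonempty set of processors. The group of a vertex is partitioned by its incoming edges, if any, and also by its outgoing edges, if any. The quotas on each maximal path sum to at least $t$. The *computation width* $cw(C)$ is the largest size of an antichain whose vertices are all reachable from one vertex.

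Replace each vertex by a chain of as many *steps* as its quota. The steps inherit a partial order from $C$. A step $v$ *knows* the tasks executed at steps $s<v$.

**Definition 3.** In a *schedule*, a step that knows all tasks is idle. Any other step executes one unknown task from the lowest level that has one, and is said to *work on* that level. The work is the number of non-idle steps, and $W_{\rm OPT}(C)$ is its minimum over all schedules.

An online algorithm may base each choice on the current group and its entire history. A randomized algorithm is a distribution over deterministic ones, and the pattern is fixed before the random choices are made. An algorithm is *$c$-competitive at width $w$* if its expected work is at most $c\,W_{\rm OPT}(C)$ whenever $cw(C)\le w$.

A *down-set* is a set of steps closed under taking predecessors. We use three elementary facts.

- The tasks executed in a down-set consist of some initial levels and part of the next level.
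- The steps whose group contains a given processor form a chain.
- If $cw(C)\le w$, the steps above any one step can be partitioned into $w$ possibly empty chains, by Dilworth's theorem.

We also use two standard inequalities [6]. McDiarmid's inequality says that a function of $m$ independent variables, each of which can change it by at most $\ell$, falls $s$ or more below its mean with probability at most $e^{-2s^2/(m\ell^2)}$. Azuma's inequality says that a sum of $N$ martingale differences in $[-1,1]$ exceeds $s$ with probability at most $e^{-s^2/(2N)}$. We write $\log^*x$ for the number of applications of $\ln$ needed to bring $x$ to at most $1$.

**Definition 4.** Let $x\ge0$ and $a>0$ satisfy $x+a\le1$, and let $m\ge1$ be an integer. Put $y=x+a/m$, choose $j$ with $\beta_{j-1}<y\le\beta_j$, put $b=\max(x,\beta_{j-1})$, and set
$$F_m(x,a)=\beta_j-(\beta_j-b)\left(\frac{\beta_j-y}{\beta_j-b}\right)^m .$$
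For $q\ge0$ let $m_i(q)=w(1+\lfloor q/\beta_i\rfloor)$, and define
$$x_1(q)=\alpha_1(1-1/e),\qquad x_{i+1}(q)=F_{m_i(q)}(x_i(q),\alpha_{i+1}),\qquad \Lambda_w(\alpha)=\max_{q\ge0}\frac{1-x_k(q)}{1+q}.$$

Informally, $F_m(x,a)$ is the fraction of tasks done after $m$ isolated groups, starting from fraction $x$, share a quota of $at$. The quantity $qt$ is the redundant work of the offline schedule.

We have $y\le F_m(x,a)\le x+a$, the second inequality being Bernoulli's. Hence $0<x_i(q)<\beta_i$. The function $F_m$ is continuous in $x$, because both one-sided limits equal $\beta_j$ where $y=\beta_j$. The function $x_k(q)$ is a right-continuous step function with finitely many steps in each bounded interval. So the maximum exists and is positive.

**Lemma 1.** *For all $q\ge0$ we have $1-x_k(q)\le\lambda(\alpha)$, with strict inequality if $k\ge2$. In particular, $\Lambda_w(\alpha)<\lambda(\alpha)$ if $k\ge2$.*

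*Proof.* We show that $\alpha_1-x_i\le\rho_i$, strictly for $i\ge2$. Equality holds for $i=1$. Assume the inequality for $i$ and let $m=m_i(q)$. If $x_i+\alpha_{i+1}/m\ge\alpha_1$, then $\alpha_1-x_{i+1}\le0<\rho_{i+1}$. Otherwise $r=\alpha_1-x_i$ lies in $(0,\rho_i]$, and
$$\alpha_1-x_{i+1}=r\Big(1-\frac{\alpha_{i+1}}{mr}\Big)^m<re^{-\alpha_{i+1}/r}\le\rho_{i+1}.\qquad\square$$

## 4 Lower Bounds and Algorithms

We begin with lower bounds that hold for all randomized algorithms. We then analyze Modified-RS and a deterministic algorithm.

Call a ratio $c$ *unattainable* for a profile at width $w$ if there are integers $p_0,t_0$ such that no algorithm is $c$-competitive at width $w$ when $p\ge p_0$ and $t$ is a multiple of $t_0$.

**Theorem 1.**

*(a) For all $k,w\ge1$ and $\varepsilon>0$, there is a $k$-level profile for which $1+w\theta_k(w)-\varepsilon$ is unattainable at width $w$.*

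*(b) For each profile $\alpha$ there is a constant $c_\alpha$ such that $1+w\Lambda_w(\alpha)-c_\alpha/w$ is unattainable at every sufficiently large width $w$.*

*(c) There are absolute constants $c,w_0$ such that, for $k$ equal levels and $w\ge w_0$, the ratio $1+w-w/(\log^*w-c)-2w/k$ is unattainable.*

All the patterns in the proof have $k$ rounds. Round $i$ has total quota $n_i$ and ends by merging all processors into one group of quota $0$. There are two kinds of round.

- In a *fixed* round, the processors form $w$ predetermined groups, each with quota $n_i/w$.
- In an *$m$-sampled* round, $m$ distinct random processors work alone, each with quota $\ell=n_i/m$. The others form one group with quota $0$. Except in round 1, we require $m\le w-1$.

After the last merge, the processors split into $w$ groups of quota $t$. We choose $t_0$ so that all quotas are integers.

These patterns have computation width $w$. They have $W_{\rm OPT}=t$, because level $i$ can be divided among the groups of round $i$. If an algorithm lacks $L$ tasks at the last merge, its work is at least $t+wL$.

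We analyze sampled rounds as if the $m$ processors were drawn independently, with a repeated draw having no further effect. This changes $\mathbb E L/t$ by at most the probability of a repetition, which tends to $0$ as $p\to\infty$, uniformly in $t$. Thus, if every deterministic algorithm has $\mathbb EL\ge\kappa t$ under independent draws, averaging shows that every ratio below $1+w\kappa$ is unattainable.

**Lemma 2.** *Fix a deterministic algorithm, the history before an $m$-sampled round, and a set of $r\ge\ell$ unexecuted tasks. The number $R$ of these tasks that remain unexecuted after the round satisfies*
$$\mathbb ER\ge r(1-\ell/r)^m,\qquad \Pr[R\le\mathbb ER-s]\le e^{-2s^2/(m\ell^2)}.$$

*Proof.* What a processor would do if selected does not depend on the other draws. Let $\pi_\tau$ be the fraction of processors that would execute task $\tau$ of the set. Then $\sum_\tau\pi_\tau\le\ell$, so convexity gives $\mathbb ER=\sum_\tau(1-\pi_\tau)^m\ge r(1-\ell/r)^m$. One draw changes $R$ by at most $\ell$, so McDiarmid's inequality applies. $\square$

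*Proof of Theorem 1.* **(a)** Fix a rational $\xi\in(0,1/e)$. Let round 1 be $m$-sampled and let the other rounds be fixed. By Lemma 2, round 1 leaves at least $\xi n_1$ tasks of level 1 undone with probability tending to $1$ as $m\to\infty$. Assume that it does.

The remaining rounds have total quota $t-n_1$, so $L\ge\xi n_1$. This settles the cases $k=1$ and $w=1$, on taking $\alpha_1$ close to $1$ and $\xi$ close to $1/e$.

For $k,w\ge2$, take $n_i=\xi w^{i-1}n_1$ for $i\ge2$. Each group in round 2 has quota $\xi n_1$, so it cannot begin level 2. Inductively, level $i-1$ is untouched at the start of round $i\ge3$. Each group then has quota $n_i/w=n_{i-1}$, so it cannot begin level $i$. Therefore
$$\frac Lt\ge\frac{n_k}{t}=\frac{w^{k-1}}{1/\xi+w+\dots+w^{k-1}},$$
which tends to $\theta_k(w)$ as $\xi\to1/e$.

**(b)** Let round 1 be $M$-sampled with $M\ge w$, and let the other rounds be $(w-1)$-sampled. Let $R_it$ be the number of level-1 tasks missing after round $i$. Define
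$$\phi_{i,m}(r)=r\max\{0,1-\alpha_i/(mr)\}^m,\qquad \phi_{i,m}(0)=0.$$
This function is nondecreasing. It is also convex, being the perspective of a convex function. Put $\psi_m=\phi_{k,m}\circ\dots\circ\phi_{2,m}(\alpha_1/e)$.

Lemma 2 and Jensen's inequality give $\mathbb ER_i\ge\phi_{i,w-1}(\mathbb ER_{i-1})$ for $i\ge2$. Hence $\mathbb ER_k\ge\psi_{w-1}-w^{-2}$ when $M$ is large enough.

For $r>0$, the expression $r\exp(s^{-1}\ln(1-s\alpha_i/r))$ extends analytically in $(r,s)$ across $s=0$, where it equals $re^{-\alpha_i/r}$. So for large $m$, $\psi_m$ is an analytic function of $1/m$ near $0$, with value $\rho_k$ at $0$. In particular, $\psi_{w-1}=\psi_w+O(w^{-2})$.

Next, level 1 is unlikely to be finished. Put $R_0=c_0=\alpha_1$ and $c_i=\frac12c_{i-1}e^{-2\alpha_i/c_{i-1}}$. For large $w$, if $R_{i-1}\ge c_{i-1}$, then $R_i$ has conditional mean at least $2c_i$. By Lemma 2, it is then below $c_i$ with probability $e^{-\Omega(w)}$. Thus $\Pr[R_k=0]\le e^{-\Omega(w)}$. Since $L/t=1-\alpha_1+R_k$ whenever $R_k>0$,
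$$\mathbb EL/t\ge1-\alpha_1+\psi_w-O(w^{-2}).$$

For large $w$, we have $1-\alpha_1+\psi_w=1-x_k(0)$, and this tends to $\lambda(\alpha)$. For $q<\alpha_1$ we have $x_k(q)=x_k(0)$. For $q\ge\alpha_1$, Lemma 1 bounds the quotient in Definition 4 by $\lambda(\alpha)/(1+\alpha_1)$. Hence $1-x_k(0)=\Lambda_w(\alpha)$ for large $w$, which proves (b).

**(c)** Let every round be $m$-sampled with $m=w-1$, and put $n=t/k$ and $\ell=n/m$. Suppose that the lowest unfinished level lacks $R$ tasks at the start of a round. If $R>\ell$, the *target* of the round is the set of these tasks. Otherwise the target is the whole next level, which exists because at most $(k-1)n$ tasks have been done.

Let $r$ be the size of the target. Call the round *bad* if fewer than $r(1-\ell/r)^m-nm^{-1/4}$ target tasks remain, and *good* otherwise. By Lemma 2, a round is bad with probability at most $e^{-2\sqrt m}$. If $u=n/r$ is at most $(\ln m)/12$, a good round leaves at least
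$$n\big(e^{-2u}/u-m^{-1/4}\big)\ge ne^{-3u}\tag{1}$$
target tasks. Here we used $e^u\ge2u$ and $m^{-1/4}\le e^{-3u}$.

Put $u_0=e^3$ and $u_{s+1}=e^{3u_s}$, and let $J$ be the first index with $u_J>(\ln m)/12$. Since $6u_{s+1}\le e^{6u_s}$, we have $J\ge\log^*w-O(1)$.

Suppose that a good round finishes a level. Then at least $n/u_0$ tasks of the next level remain: that level is untouched if $R>\ell$, and otherwise (1) applies with $u=1$. By (1), at least $n/u_s$ of its tasks remain after $s\le J$ further good rounds.

A round finishes at most one level. Two consecutive level completions are therefore more than $J$ rounds apart, unless the closed interval between them contains a bad round. If there are $N$ bad rounds, at most $1+k/J+2N$ levels are finished. Allowing for one partly finished level, we get
$$\mathbb EL/t\ge1-1/J-2/k-2e^{-2\sqrt m}.$$
The last term is absorbed by increasing $c$. $\square$

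### 4.1 Description and Analysis of Modified-RS

At each step, Modified-RS [2] executes a uniformly random unknown task from the lowest unfinished level. Equivalently, each step has its own independent random ordering of each level, and takes the first unknown task of the level it works on.

Fix a pattern of width at most $w$ and an optimal schedule $\sigma$. Let $A_i$ be the set of steps at which $\sigma$ executes a task of level at most $i$. It is a down-set, and $|A_k|=W_{\rm OPT}$. Call a down-set *$i$-sufficient* if $\sigma$ executes all of the first $i$ levels within it. For each step $v\notin A_i$, the set
$$B_i(v)=\{s\in A_i:s<v\}$$
is $i$-sufficient. None of these sets is random.

All remaining notation refers to the online algorithm. For a down-set $D$, let $G(D)$ be the number of distinct tasks executed in $D$. Let $R_j(D)$ be the number of level-$j$ tasks not executed in $D$, and put $L_i(D)=\sum_{j\le i}R_j(D)$. The following lemma holds for every algorithm.

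**Lemma 3.** *Suppose that $\mathbb EL_i(B)\le\theta|B|$ for every $i$-sufficient $B\subseteq A_i$. Let $D$ be $i$-sufficient, and let $Z$ count the steps of $D\setminus A_i$ that work on a level at most $i$. Then*
$$\mathbb EZ+w\,\mathbb EL_i(D)\le w\theta\,|D\cap A_i|.$$
*In particular, if the hypothesis holds for $i=k$, the expected work is at most $(1+w\theta)W_{\rm OPT}$.*

*Proof.* Put $Q=D\cap A_i$, and let $I_v$ indicate that $v$ is counted by $Z$. Since $B_i(v)\subseteq Q$ for $v\in D\setminus A_i$,
$$Z+wL_i(D)=\sum_{s\in Q}\Bigg(\frac{wL_i(D)}{|Q|}+\sum_{v\in D\setminus A_i,\ v>s}\frac{I_v}{|B_i(v)|}\Bigg).$$
Fix $s$ and partition the steps of the inner sum into $w$ possibly empty chains. For such a chain $P$, let $B=B_i(v_1)$ if $P$ has first step $v_1$, and let $B=Q$ if $P$ is empty.

The tasks executed along $P$ are distinct and were not executed in $B$. The tasks counted by $L_i(D)$ were executed in neither $P$ nor $B$. Also $|B|\le|Q|$, and $|B|\le|B_i(v)|$ for $v\in P$. Hence
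$$\frac{L_i(D)}{|Q|}+\sum_{v\in P}\frac{I_v}{|B_i(v)|}\le\frac{L_i(B)}{|B|}.$$
The right side has expectation at most $\theta$. Summing over the chains and over $s$ proves the inequality.

For the last assertion, let $D$ be the set of all steps. The work is then at most $|A_k|+Z$. $\square$

#### 4.1.1 Upper Bound in Terms of the Number of Levels

**Theorem 2.** *For every $k$-level task graph and all $p$ and $w$, Modified-RS is $(1+w\theta_k(w))$-competitive at width $w$. For $w\ge2$, this ratio is less than $w$ and tends to $w$ as $k\to\infty$.*

*Proof.* Write $\theta_i=\theta_i(w)$. We claim that, for $i\ge2$,
$$\frac1e\le\theta_{i-1}\le\theta_i,\qquad \frac1{\theta_i}\le1+\frac1{w\theta_{i-1}}.\tag{2}$$
This is immediate for $w=1$. For $w\ge2$, the last relation is an equality. Since $1/\theta_1=e>w/(w-1)$, the sequence $1/\theta_i$ decreases strictly to the fixed point $w/(w-1)$. This proves (2) and the second sentence of the theorem.

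For a down-set $D$, let $N_i(D)$ be the number of its steps that know all levels below $i$, capped at $n_i$. We use only the following property of the algorithm, for some $\gamma\ge1$:
$$\mathbb ER_i(D)\le\gamma\,\mathbb E\big[n_ie^{-N_i(D)/n_i}\big]\qquad\text{for all }i\text{ and all down-sets }D.\tag{3}$$

Modified-RS satisfies (3) with $\gamma=1$. To see this, condition on the orderings of the levels below $i$, which determine the steps that know those levels. A level-$i$ task is executed in $D$ if it comes first in the ordering at any such step of $D$. So it is missed with probability at most $(1-1/n_i)^{N_i(D)}$.

We prove by induction that $\mathbb EL_i(D)\le\gamma^i\theta_i|D|$ for every $i$-sufficient $D\subseteq A_i$. For $i=1$, this follows from (3) and $|D|\ge n_1$.

For $i\ge2$, put $Q=D\cap A_{i-1}$, so that $|D\setminus Q|\ge n_i$. Let $Z$ count the steps of $D\setminus Q$ that work on a level below $i$, and put $\zeta=\min(1,Z/n_i)$. Then $N_i(D)\ge(1-\zeta)n_i$. Convexity and (2) give
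$$e^{-(1-\zeta)}\le\frac{1-\zeta}{e}+\zeta\le\theta_i\Big(1+\frac{\zeta}{w\theta_{i-1}}\Big).$$
Now use $L_i=L_{i-1}+R_i$, (3) and $\theta_{i-1}\le\theta_i$, and then apply Lemma 3 at level $i-1$:
$$\mathbb EL_i(D)\le\gamma\theta_i\Big(n_i+\frac{\mathbb EZ+w\,\mathbb EL_{i-1}(D)}{w\theta_{i-1}}\Big)\le\gamma\theta_i\big(n_i+\gamma^{i-1}|Q|\big)\le\gamma^i\theta_i|D|.$$
By Lemma 3, every algorithm satisfying (3) is $(1+\gamma^kw\theta_k)$-competitive. $\square$

#### 4.1.2 Upper Bound in Terms of the Profile

**Theorem 3.** *Fix a profile $\alpha$ and a width $w$. As $t\to\infty$, Modified-RS is $(1+w\Lambda_w(\alpha)+o(1))$-competitive at width $w$, uniformly in $p$. If $k\ge2$, then $\Lambda_w(\alpha)<\lambda(\alpha)$.*

The idea is that the offline schedule can spread a level after the first over more than $w$ chains only by repeating every earlier task. On a bounded number of chains, the online algorithm makes predictable progress.

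For a non-idle step $v$, let $\nu(v)$ be the number of tasks unknown at $v$ in the level it works on. Given down-sets $B\subseteq D$, call a run *$\varepsilon$-mixing on $(B,D)$* if, for every level $j$,
$$R_j(D)\le R_j(B)\prod_{\substack{v\in D\setminus B\\ v\text{ works on level }j}}\Big(1-\frac1{\nu(v)}\Big)+\varepsilon t.\tag{4}$$

**Lemma 4.** *Modified-RS fails to be $\varepsilon$-mixing on a given pair $(B,D)$ with probability at most $k|D|e^{-\varepsilon^2t^2/(2|D|)}$.*

*Proof.* Fix $j$. Expose the choices in $B$, and then those at the steps $v_1,\dots,v_N$ of $D\setminus B$, in an order compatible with the partial order. Let $X_l$ count the level-$j$ tasks not yet executed after $v_l$ is exposed, with $X_0=R_j(B)$. Put $c_l=1-1/\nu(v_l)$ if $v_l$ works on level $j$, and $c_l=1$ otherwise.

All $X_{l-1}$ remaining tasks are unknown at $v_l$. So the variables $\xi_l=X_l-c_lX_{l-1}$ are martingale differences in $[-1,1]$. Unrolling the recursion gives
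$$X_N=X_0\prod_lc_l+\sum_l\omega_l\xi_l,\qquad \omega_l=\prod_{l'>l}c_{l'}.$$
The weights $\omega_l$ are nondecreasing and lie in $[0,1]$. By summation by parts, the error term can exceed $\varepsilon t$ only if some tail sum $\xi_l+\dots+\xi_N$ does. Apply Azuma's inequality and a union bound over $l$ and $j$. $\square$

**Lemma 5.** *Let a run be $\varepsilon$-mixing on $(B,D)$. Let $Y\subseteq D\setminus B$ consist of $at>0$ steps and be a union of $m$ chains. Let $xt\ge0$ be an integer with $x+a\le1$. If $G(B)\ge xt$ and every step of $Y$ knows at least $xt$ tasks, then*
$$G(D)\ge(F_m(x,a)-\varepsilon)t.$$

*Proof.* Take $y,j,b$ from Definition 4, and define the integers $r=(\beta_j-b)t$ and $d=(b-x)t$. We may assume $G(D)<\beta_jt$.

Partition $Y$ into $m$ possibly empty chains, and consider one of length $\ell$. Its step number $s$, counting from $0$, knows at least $xt+s$ tasks. If $s\ge d$, that step therefore works on level $j$ and has $\nu\le r-(s-d)$. By telescoping, the factors of this chain in (4) have product at most $1-(\ell-d)/r$. This bound holds trivially if $\ell\le d$.

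The average chain length is $at/m=d+(y-b)t$. By the arithmetic-geometric mean inequality, the product in (4) is at most
$$\Big(1-\frac{(y-b)t}{r}\Big)^m=\Big(\frac{\beta_j-y}{\beta_j-b}\Big)^m.$$
Also $R_j(B)\le r$. Finally, some chain is longer than $d$, so all levels below $j$ are finished in $D$. Thus $G(D)=\beta_jt-R_j(D)$, and (4) gives the claim. $\square$

*Proof of Theorem 3.* The strict inequality is Lemma 1. Write $\Lambda=\Lambda_w(\alpha)$. By Lemma 3, it suffices to show that $\mathbb EL_k(D)\le(\Lambda+o(1))|D|$, uniformly over patterns and $k$-sufficient sets $D\subseteq A_k$.

Write $|D|=(1+q)t$. The bound is trivial if $1+q\ge1/\Lambda$, so assume that $1+q<1/\Lambda$. The vector $(m_i(q))_i$ then takes only finitely many values, which makes the error terms below uniform in $q$.

Let $\mathcal F_i=\{B_i(v):v\in D\setminus A_i\}$ for $1\le i<k$, and let $\mathcal F_0=\{\emptyset\}$ and $\mathcal F_k=\{D\}$. Together these families contain $O(t)$ down-sets, each of size $O(t)$. By Lemma 4, with probability $1-o(1)$ the run is $t^{-1/4}$-mixing on all nested pairs of them. On this event we show by induction on $i\ge1$ that
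$$G(D')\ge(x_i(q)-o(1))t\qquad\text{for all }D'\in\mathcal F_i.\tag{5}$$

A set $D'\in\mathcal F_1$ has at least $n_1$ steps. Either level 1 is finished in $D'$, or all these steps work on level 1 with $\nu\le n_1$. In both cases, mixing on $(\emptyset,D')$ gives $R_1(D')\le n_1/e+o(t)$, as required.

Now let $D'\in\mathcal F_{i+1}$, and choose a set $Y\subseteq D'\setminus A_i$ of $n_{i+1}$ steps. Within $D$, the schedule $\sigma$ executes every task and makes $qt$ additional executions. Hence one of the $\beta_it$ tasks of the first $i$ levels is executed by $\sigma$ at most $1+\lfloor q/\beta_i\rfloor$ times in $D$. Every step of $Y$ lies above one of these executions. Therefore $Y$ is a union of $m_i(q)$ chains.

By induction, there is a multiple $x=x_i(q)-o(1)$ of $1/t$, with $x\le x_i(q)$, such that $G(B_i(v))\ge xt$ for all $v\in Y$. Apply Lemma 5 to $D'$ and $Y$, with $B=B_i(v)$ for any one $v\in Y$. Continuity of $F_m$ gives (5) for $i+1$.

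At $i=k$, we conclude that
$$\mathbb EL_k(D)\le(1-x_k(q)+o(1))t\le(\Lambda+o(1))|D|.\qquad\square$$

**Corollary 1.**

*(a) For $k$ equal levels,*
$$1+w\Lambda_w\le1+w-\frac{w-1}{\log^*w+2}+\frac{2w}k.$$

*(b) For each $w$, the profile $(\eta,\frac{1-\eta}2,\frac{1-\eta}2)$ has $\Lambda_w<0.684$ when $\eta>0$ is sufficiently small.*

*Proof.* **(a)** Values $q\ge1$ contribute at most $1/2$ to $\Lambda_w$, which is within the claimed bound. For $q<1$ and $i\ge k/w$, we have $m_i(q)\le w(w+1)\le e^w$.

For $x\in[\beta_{j-1},\beta_j)$, put $u=1/(k(\beta_j-x))\ge1$. One application of $F_m(\cdot,1/k)$ reaches $\beta_j$ if $u\ge m$. Otherwise it replaces $u$ by $u(1-u/m)^{-m}\ge e^u$. So once $i\ge k/w$, every $\log^*w+2$ applications finish a level. There are at least $k(1-1/w)-1$ such applications, and hence
$$x_k(q)\ge\frac{1-1/w}{\log^*w+2}-\frac2k.$$

**(b)** Values $q\ge1/2$ contribute at most $2/3$. For $q<1/2$ we have $m_2(q)=w$. Put $a=(1-\eta)/2$, take $\eta<a/w$, and consider $x_3=F_w(x_2,a)$.

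If $y>\beta_2$, then $1-x_3\le a$. Otherwise $j=2$, $\beta_2-b\le a$ and $y-b\ge a/w-\eta$. This gives $1-x_3\le a+ae^{-1+w\eta/a}$, which tends to $(1+1/e)/2<0.684$ as $\eta\to0$. $\square$

### 4.2 Description and Analysis of a Deterministic Algorithm

The two upper bounds used randomness only through (3) and (4). We now obtain both properties deterministically, for all patterns at once.

Give each processor a fixed ordering of each level. The *leader* of a group is its processor with the smallest identifier. Algorithm *Leader Select* executes the first unknown task of the lowest unfinished level, in the leader's ordering.

Consider a level of size $n$ and a vector $z\in\{0,\dots,n\}^p$. Let $U(z)$ be the set of tasks that, for every processor $a$, lie outside the first $z_a$ positions of its ordering. Put $f(z)=n\prod_a(1-z_a/n)$.

**Lemma 6.** *The orderings can be chosen so that*
$$\big||U(z)|-f(z)\big|\le\Delta:=\sqrt{2np\ln(n+1)}\qquad\text{for all }z,$$
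$$|U(z)|-f(z)\le\Delta':=\sqrt{n\ln\tbinom{n+p}{p}}\qquad\text{whenever }\textstyle\sum_az_a\le n.$$

*Proof.* Choose the orderings independently and uniformly. We use the following facts about negative association [7]. The membership indicators of a uniformly random subset of fixed size are negatively associated. The property is preserved by joining independent families, and by taking nondecreasing functions of disjoint subfamilies. A sum of $n$ negatively associated indicators deviates from its mean by at least $s$ in a given direction with probability at most $e^{-2s^2/n}$.

This tail bound therefore applies to $|U(z)|$, whose mean is $f(z)$. By union bounds, the first assertion fails with probability at most $2(n+1)^{-3p}\le1/4$. The second fails with probability at most $\binom{n+p}p^{-1}\le1/2$. $\square$

**Theorem 4.** *Fix $k$ and $w$, and use the orderings of Lemma 6 in every level. At width $w$, as $t\to\infty$, Leader Select is*

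*(a) $(1+w\theta_k(w)+o(1))$-competitive, if $p=o(\min_in_i)$;*

*(b) $(1+w\Lambda_w(\alpha)+o(1))$-competitive, if the profile $\alpha$ is fixed and $p^3\log t=o(t)$.*

*Proof.* Fix a level $j$, of size $n$. The steps that work on it under leader $a$ form a chain, and they execute tasks at increasing positions of $a$'s ordering. For a down-set $D$, let $z_a(D)$ be the last such position reached in $D$, or $0$ if there is none. A task is skipped only if it is already known, so the level-$j$ tasks missing from $D$ are exactly $U(z(D))$.

**(a)** If level $j$ is unfinished in $D$, every step of $D$ that knows the lower levels advances its leader's position. So there is a vector $z\le z(D)$ whose coordinates sum to $N_j(D)\le n$. Hence
$$R_j(D)\le|U(z)|\le ne^{-N_j(D)/n}+\Delta'\le(1+e\Delta'/n)\,ne^{-N_j(D)/n}.$$
If $p=o(n)$, then $\ln\binom{n+p}p\le p\ln(e(n+p)/p)=o(n)$, and so $\Delta'=o(n)$. Thus (3) holds with $\gamma=1+o(1)$, and the proof of Theorem 2 applies.

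**(b)** We show that, for each fixed $\varepsilon\in(0,1)$ and all large $t$, (4) holds for all patterns and all down-sets $B\subseteq D$. It then holds for some $\varepsilon=\varepsilon(t)\to0$, and the proof of Theorem 3 applies with this $\varepsilon$ in place of $t^{-1/4}$.

Choose $\delta>0$ so that $s^{1/(1+\delta)^2}\le s+\varepsilon/2$ for all $s\in[0,1]$. We may assume that $R_j(D)>\varepsilon t$, which implies $z_a(D)<n$ for all $a$. Let $T$ be the set of steps of $D\setminus B$ that work on level $j$. Each $v\in T$ satisfies $\varepsilon t<\nu(v)\le t$.

If $v$ advances its leader's position from $l$ to $l'$, put $\mu(v)=\ln\frac{n-l}{n-l'}$. Extend $\mu$ additively to sets of steps. Telescoping for each leader gives
$$f(z(D))=f(z(B))\,e^{-\mu(T)}.$$

Partition $T$ according to the leader and the value of $\lfloor\log_{1+\delta}\nu(v)\rfloor$. There are at most $Kp$ classes, where $K$ depends only on $\varepsilon$ and $\delta$. Since $\nu$ decreases along a leader's level-$j$ steps, each class consists of consecutive such steps.

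Let $S$ be a class, with leader $a$ and first step $v_1$. Let $z=z(\{s:s<v_1\})$, so that $|U(z)|=\nu(v_1)$. Obtain $z'$ from $z$ by advancing coordinate $a$ to its position at the end of $S$. The tasks executed in $S$ are distinct and lie in $U(z)\setminus U(z')$, and $f(z')=f(z)e^{-\mu(S)}$. By Lemma 6,
$$|S|\le(\nu(v_1)+\Delta)(1-e^{-\mu(S)})+2\Delta\le\nu(v_1)\mu(S)+3\Delta.$$
We have $\nu(v_1)\le(1+\delta)\nu(v)$ for all $v\in S$. Dividing by $\nu(v_1)$ and summing over the classes therefore gives
$$\mu(T)\ge\frac1{1+\delta}\sum_{v\in T}\frac1{\nu(v)}-\frac{3Kp\Delta}{\varepsilon t}.$$
The last term is $o(1)$, because $p^3\log t=o(t)$.

Let $\Pi$ be the product in (4). For large $t$, we have $-\ln(1-1/\nu(v))\le(1+\delta)/\nu(v)$ for all $v\in T$. Hence
$$e^{-\mu(T)}\le(1+o(1))\,\Pi^{1/(1+\delta)^2}\le\Pi+\varepsilon/2+o(1).$$
Applying Lemma 6 to $z(B)$ and $z(D)$, we obtain, for large $t$,
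$$R_j(D)\le(R_j(B)+\Delta)e^{-\mu(T)}+\Delta\le R_j(B)\,\Pi+\varepsilon t.\qquad\square$$

Some restriction on $p$ is necessary. Let $k=1$ and $p\ge\max(t^2,w)$. For any deterministic algorithm, some $t$ processors execute the same task when each starts alone with quota $1$. Let only these processors work, then merge all processors and split them into $w$ groups. The resulting ratio is $1+w(1-1/t)$.

## 5 Conclusions

For every $k$ and $w$, the optimal competitive ratio over all level sizes and processor counts is exactly $1+w\theta_k(w)$. For each fixed profile with at least two levels, the asymptotic ratio of Modified-RS is strictly below $1+w\lambda(\alpha)$. Both guarantees can be attained deterministically, up to $o(1)$, when the levels are large enough relative to the number of processors.

We have not determined the exact optimum for each individual profile at small widths. It also remains to construct the orderings of Lemma 6 efficiently, and to treat task graphs in which consecutive levels are not completely joined.
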